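# Average Case Analysis of Minimum Residual Iterations for Matrices with Prescribed Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any convergence curve is possible for GMRES with any eigenvalues. This paper asks which curve is likely. The eigenvalues are prescribed, the right-hand side is random, and the off-diagonal entries of the $n\times n$ Schur form are independent and centered, with variance $\nu^2/n$ and a bound on the fourth moment. We give an explicit curve, depending only on the eigenvalues and $\nu$, which bounds the root mean square residual at every step. At a fixed step and for fixed $\nu$, the actual residual norm approaches this curve as $n\to\infty$, uniformly over bounded spectra. We then let $\nu\to\infty$ with $\nu^8\log n=o(n)$, for complex Gaussian entries and a limiting spectrum which satisfies a density condition and does not meet or surround the origin. GMRES then stagnates for $(t_*+o(1))\nu^2$ steps and reaches any fixed tolerance within $o(\nu^2)$ further steps. The constant $t_*$ and the subsequent rate are given by an obstacle problem in the plane. For unit triangular matrices, $t_*=e$.

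## 1 Introduction

The speed of GMRES [18] and of other Minimum Residual methods is routinely explained by the eigenvalues of the coefficient matrix, and preconditioners are judged by how well they cluster them. The standard justification applies to a diagonalizable matrix $A=XDX^{-1}$ with eigenvalues $\lambda_j$. It reads

$$\|r_k\|\le \kappa_2(X)\,\min_{p\in\Pi_k,\ p(0)=1}\ \max_j|p(\lambda_j)|\ \|r_0\|, \tag{1}$$

where $\Pi_k$ is the space of polynomials of degree at most $k$. Far from normality the factor $\kappa_2(X)$ makes (1) useless. Moreover, Greenbaum, Pták, and Strakoš [7] showed that every nonincreasing residual curve occurs with every nonzero spectrum.

Saad [17] illustrates the difficulty with a unit upper triangular matrix, whose spectrum is perfect but which is hard for GMRES when its other entries are large. He also observes that eigenvalues do seem informative on average, and that it is unclear how to make this precise. That is the problem addressed here.

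We fix arbitrary eigenvalues and draw the rest of the Schur form at random, with a parameter $\nu$ which measures the departure from normality. For complex Gaussian entries, this is the distribution of a Gaussian matrix conditioned on its eigenvalues. Arithmetic is exact throughout. There are three main results.

1. An explicit number $\rho_k$, determined by the eigenvalues and $\nu$, bounds the root mean square residual for all $n$ and $k$. This gives a version of (1) on a neighborhood of the spectrum, with a computable constant that is independent of $n$ (Theorem 2.1).
2. For fixed $k$ and $\nu$, the ratio $\|r_k\|/\rho_k$ tends to one in probability, uniformly over bounded spectra (Corollary 3.1). In the Gaussian case, the corresponding lower bound holds for every spectrum once a number of eigenvalues of order $k^4$ times a logarithm is discarded (Theorem 3.2).
3. Let $\nu\to\infty$ in the Gaussian case, with $\nu^8\log n=o(n)$ and under the assumptions on the spectrum stated in Section 4. At step $k\approx t\nu^2$, the mean reduction per step is the classical convergence factor of a compact set $K_t$ which contains the spectrum and shrinks as $t$ grows. Stagnation ends abruptly when the origin leaves $K_t$ (Theorem 4.1).

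The closest result on GMRES that we know is due to Chen, Greenbaum, and Trogdon [2], who found the limiting curve for shifted Ginibre matrices. There the eigenvalues fill a disk and $\nu$ equals its radius, so spectrum and nonnormality cannot be varied separately. For Hermitian random matrices see [14]. Pseudospectra [19] give upper bounds for individual matrices, but these need not be attained.

The random matrices used here are not new. Chalker and Mehlig [1] averaged over the Schur form to study eigenvectors, and Lemma 2.1 is a variant of their computation. Dykema and Haagerup [6] proved that the moments converge for Gaussian entries and an independently sampled diagonal, which implies that a limiting curve exists in that setting. Our contribution is the finite dimensional estimates for arbitrary spectra and the solution of the resulting minimization problem for large $\nu$.

## 2 Basic residual bounds

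### 2.1 The model

Let $\lambda_1,\dots,\lambda_n$ be nonzero complex numbers of modulus at most $R$, and let $\nu>0$. The matrix $A$ is upper triangular, with diagonal $\lambda_n,\dots,\lambda_1$ from top to bottom. Its other entries and the right-hand side are

$$a_{ij}=\frac{\nu\,g_{ij}}{\sqrt n}\quad (i<j),\qquad b_i=\frac{g_i}{\sqrt n}. \tag{2}$$

The variables $g$ are independent, real or complex, with $\mathbb E g=0$, $\mathbb E|g|^2=1$, and $\mathbb E|g|^4\le3$. Random signs are one example. The *Gaussian case* is that of standard complex Gaussian variables. The initial guess is zero, so

$$\|r_k\|=\min_{p\in\Pi_k,\ p(0)=1}\|p(A)b\|,$$

and $\|r_0\|=\|b\|\to1$ in probability as $n\to\infty$.

Henrici's departure from normality [10] is defined by $\mathrm{dep}(A)^2=\|A\|_F^2-\sum|\lambda_j|^2$. Here its square has mean $\nu^2(n-1)/2$. Every matrix satisfies $\mathrm{dep}(A)^2\le(n-1)\|A\|^2$, so matrices of bounded norm correspond to bounded $\nu$.

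The Gaussian case is canonical. The Jacobian of the complex Schur decomposition depends only on the eigenvalues [12, Chapter 6]. Hence, if $U$ is a uniformly distributed unitary matrix, $UAU^H$ has the law of a matrix with independent complex Gaussian entries of variance $\nu^2/n$, conditioned on having the eigenvalues $\lambda_j$. Given also its Frobenius norm, this law is Lebesgue measure conditioned on the eigenvalues and that norm. The relative residuals for $UAU^H$ with any fixed nonzero right-hand side have the same law as those for (2).

### 2.2 A norm on polynomials

Let $p[z_0,\dots,z_m]$ denote a divided difference. For a compactly supported positive measure $\mu$ of mass at most one, define

$$P_\mu(p)=\sum_{m\ge0}\frac{\nu^{2m}}{(m+1)!}\int|p[z_0,\dots,z_m]|^2\,d\mu(z_0)\cdots d\mu(z_m), \tag{3}$$

$$\rho_k(\mu,\nu)=\min_{p\in\Pi_k,\ p(0)=1}P_\mu(p)^{1/2}. \tag{4}$$

The sum stops at $m=\deg p$, and its last term shows that $P_\mu$ is positive definite when $\mu\ne0$. The term $m=0$ is the one familiar from normal matrices. Thus $\rho_k$ increases with $\nu$, and $\rho_k\le1$. Unless otherwise stated, $\mu=n^{-1}\sum_j\delta_{\lambda_j}$ and $P=P_\mu$.

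Let $A_j$ be the trailing $j\times j$ block of $A$, and $b^{(j)}$ the corresponding part of $b$. Write $(\lambda_j,a_j^T)$ for the first row of $A_j$ and $\beta_j$ for the first entry of $b^{(j)}$. With $(D_jp)(z)=p[\lambda_j,z]$, the first entry of $p(A_j)b^{(j)}$ is

$$\xi_j(p)=p(\lambda_j)\beta_j+a_j^T\,(D_jp)(A_{j-1})\,b^{(j-1)}.$$

The remaining entries form $p(A_{j-1})b^{(j-1)}$. The Hermitian forms $Q_j(p)=\|p(A_j)b^{(j)}\|^2$ therefore satisfy $Q_j=Q_{j-1}+|\xi_j|^2$, with $Q_0=0$.

Define forms $E_j$, and linear maps $L_j$ acting on forms, by

$$E_j(p)=\frac{|p(\lambda_j)|^2}{n},\qquad (L_jQ)(p)=\frac{\nu^2}{n}\,Q(D_jp).$$

The maps $L_j$ preserve the semidefinite order $\preceq$. Since divided differences are symmetric, they commute and $L_iE_j=L_jE_i$. If $\mathcal F_j$ is generated by $A_j$ and $b^{(j)}$, then

$$\mathbb E\big[\,|\xi_j|^2\mid\mathcal F_{j-1}\big]=E_j+L_jQ_{j-1}. \tag{5}$$

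Setting $\Psi_j=\prod_{i>j}(I+L_i)$ and iterating, we obtain

$$Z_j\equiv\mathbb E[Q_n\mid\mathcal F_j]=\Psi_jQ_j+\sum_{i>j}\Psi_iE_i. \tag{6}$$

**Lemma 2.1** *For every polynomial $p$,*

$$\mathbb E\|p(A)b\|^2=\frac1n\,\mathbb E\|p(A)\|_F^2=\sum_{\emptyset\ne J\subset\{1,\dots,n\}}\frac{\nu^{2|J|-2}}{n^{|J|}}\,\big|p[\lambda_j:j\in J]\big|^2\le P(p).$$

**Proof.** Averaging over $b$ gives the first equality, and expanding (6) for $j=0$ gives the second. The sum is the part of (3) that comes from tuples of distinct indices. ■

### 2.3 Use of duality

Let $\mu\neq0$ be any measure as in (3), supported in $0<|\lambda|\le R$. For $z$ outside its support, let $X(z)\in L^2(\mu)$ be the function $\lambda\mapsto1/(z-\lambda)$, and put

$$S(z)=\|X(z)\|^2=\int\frac{d\mu(\lambda)}{|z-\lambda|^2}. \tag{7}$$

In the Hilbert space $\bigoplus_{m\ge1}L^2(\mu)^{\otimes m}$ consider

$$V(z)=\bigoplus_{m\ge1}\frac{\nu^{m-1}}{\sqrt{m!}}\,X(z)^{\otimes m},\qquad \|V(z)\|^2=\frac{e^{\nu^2S(z)}-1}{\nu^2}\le S(z)\,e^{\nu^2S(z)}.$$

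The contour integral formula for divided differences, on a large circle, gives

$$P_\mu(p)=\Big\|\frac1{2\pi i}\oint p(z)V(z)\,dz\Big\|^2. \tag{8}$$

**Lemma 2.2** *The number $1/\rho_k$ is the least norm of a vector $y$ such that*

$$(V(z),y)=z^{-1}+O(z^{-k-2}),\qquad z\to\infty. \tag{9}$$

*Moreover, there is a function $h$, holomorphic off the support of $\mu$, with $h(0)=1$, $h(z)=O(z^{-k-1})$ at infinity, and*

$$\rho_k\,|h(z)|\le\big(2+R\sqrt{S(z)}\big)\,e^{\nu^2S(z)/2}. \tag{10}$$

**Proof.** By (4), $1/\rho_k$ is the norm of the functional $p\mapsto p(0)$ on $\Pi_k$. Condition (9) says that $y$ represents this functional under the isometry (8). This proves the first claim. For the minimal $y$, take $h(z)=1-z\,(V(z),y)$. Then (10) follows from $\rho_k\le1$ and $\|zX(z)\|\le1+R\|X(z)\|$. ■

We can now state a bound in which eigenvectors do not appear.

**Theorem 2.1** *In the model (2), for all $n$ and $k$ and all $0<\delta<\min_j|\lambda_j|$,*

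$$\big(\mathbb E\|r_k\|^2\big)^{1/2}\le\rho_k\le\Big(2+\frac R\delta\Big)e^{\nu^2/(2\delta^2)}\min_{p\in\Pi_k,\ p(0)=1}\ \max_{j,\ |z-\lambda_j|\le\delta}|p(z)|. \tag{11}$$

*In addition, for $0<\gamma<1$, the minimizer $p$ of (4) satisfies*

$$\|p(A)\|\le\sqrt{n/\gamma}\;\rho_k \tag{12}$$

*with probability at least $1-\gamma$.*

**Proof.** Lemma 2.1 gives the first inequality in (11) and, with Markov's inequality, also (12). For the second, apply the maximum principle to $hp$ on the part of the Riemann sphere at distance greater than $\delta$ from the spectrum. We have $h(0)p(0)=1$, and $S\le\delta^{-2}$ on the boundary. ■

When (12) holds with a right-hand side less than one, restarted GMRES($k$) converges for every initial residual. No definiteness of $A$ is required.

For a compact set $K$, let

$$q(K)=\lim_{k\to\infty}\Big(\min_{p\in\Pi_k,\ p(0)=1}\max_K|p|\Big)^{1/k}$$

be its classical convergence factor. It equals one if $0\in K$. If the origin lies in the unbounded component of the complement, and this component has a Green's function $G$ with pole at infinity, then $q(K)=e^{-G(0)}$; see [4].

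**Corollary 2.1** *Let $\mu$ be a probability measure with compact support $K\not\ni0$. For every fixed $\nu>0$, $\limsup_k\rho_k(\mu,\nu)^{1/k}\le q(K)$. If $\max_K|p|\le e^{o(k)}\|p\|_{L^2(\mu)}$ uniformly on $\Pi_k$, then the limit exists and equals $q(K)$.*

**Proof.** The proof of the second inequality in (11) applies to $\mu$. Insert powers of a fixed polynomial, let $k\to\infty$, and then let $\delta\to0$. The lower bound follows from the term $m=0$ of (3). ■

## 3 Actual and predicted residuals

### 3.1 Concentration

We now fix $k$ and restrict all forms to $\Pi_k$. Traces and Frobenius norms of forms are taken in a $P$-orthonormal basis.

Give the eigenvalue $\lambda_j$ the mass $w_j/n$. Then (3) is a polynomial in $w$ of degree at most $k+1$ with positive semidefinite coefficients, namely

$$P=\sum_{m\ge0}\frac{L^mE}{(m+1)!},\qquad L=\sum_jw_jL_j,\quad E=\sum_jw_jE_j.$$

Since $L_jE=LE_j$, its derivatives with respect to $w_j$ are

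$$\partial_jP=e^LE_j=E_j+L_jP,\qquad \partial_j^2P=L_j\,\partial_jP. \tag{13}$$

From now on these are evaluated at $w=(1,\dots,1)$. We measure the influence of $\lambda_j$ by

$$\ell_j=\operatorname{tr}\partial_jP,\qquad\text{and set}\qquad\theta=\sum_j\ell_j^2.$$

Then $L_jP\preceq\partial_jP\preceq\ell_jP$, and (13) gives

$$\partial_j^2P\preceq\ell_j\,\partial_jP\preceq\ell_j^2P. \tag{14}$$

The bound on the degree implies $\sum_j\partial_jP\preceq(k+1)P$. Hence

$$\sum_j\ell_j\le(k+1)^2,\qquad\theta\le(k+1)^2\max_j\ell_j. \tag{15}$$

**Theorem 3.1** *In the model (2), let $0<\epsilon\le1$. With probability at least $1-108\,\theta/\epsilon^2$,*

$$(1-\epsilon)P(p)\le\|p(A)b\|^2\le(1+\epsilon)P(p)\qquad\text{for all }p\in\Pi_k. \tag{16}$$

*In that event $(1-\epsilon)\rho_i^2\le\|r_i\|^2\le(1+\epsilon)\rho_i^2$ for all $i\le k$.*

**Proof.** We may assume $\theta\le\epsilon$. The mean $Z_0$ is the part of $P$ which is multilinear in $w$. Every other monomial is counted at least once in $\frac12\sum_j\partial_j^2P$. By (14),

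$$(1-\theta/2)P\preceq Z_0\preceq P. \tag{17}$$

Let $\tau$ be the first $j$ with $\|Z_j-Z_0\|_F>\epsilon/2$. By (6), the martingale increment $Z_j-Z_{j-1}$ is the form $W_j=\Psi_j(|\xi_j|^2)$ minus its conditional mean. On the event $\tau\ge j$ we have $\Psi_jQ_{j-1}\preceq Z_{j-1}\preceq2P$. Therefore (5) and (13) give

$$\mathbb E[W_j\mid\mathcal F_{j-1}]=\Psi_jE_j+L_j\Psi_jQ_{j-1}\preceq e^LE_j+2L_jP\preceq3\,\partial_jP.$$

Given $\mathcal F_{j-1}$, the trace of $W_j$ is a positive semidefinite quadratic form $\sum c_{il}g_i\bar g_l$ in the variables of the new row. Expanding its square and using $|c_{il}|^2\le c_{ii}c_{ll}$ shows that its second moment is at most $3(\sum c_{ii})^2$. Since $\|W_j\|_F\le\operatorname{tr}W_j$,

$$\mathbb E\big[\|Z_j-Z_{j-1}\|_F^2\mid\mathcal F_{j-1}\big]\le27\,\ell_j^2\qquad\text{when }\tau\ge j.$$

Martingale increments are orthogonal, so $\mathbb E\|Z_{\min(n,\tau)}-Z_0\|_F^2\le27\theta$. Hence $\tau\le n$ has probability at most $108\,\theta/\epsilon^2$. Otherwise $\|Q_n-Z_0\|_F\le\epsilon/2$, and (16) follows from (17). ■

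**Corollary 3.1** *For every spectrum in $0<|\lambda|\le R$, (16) fails with probability at most $C(k,R,\nu)/(n\epsilon^2)$. If every eigenvalue has multiplicity at least $M$, it fails with probability at most $108(k+1)^4/(M\epsilon^2)$, whatever $R$ and $\nu$ are.*

**Proof.** The form $P_\mu$ is positive definite and continuous on the weakly compact set of probability measures on $|\lambda|\le R$. It is thus bounded above and below uniformly in $\mu$, and (13) gives $\ell_j=O(1/n)$. For the second claim, equal eigenvalues have equal influence, so $\ell_j\le(k+1)^2/M$ by (15). ■

### 3.2 Arbitrary spectra

When $k$ grows with $n$, an outlying eigenvalue can have a large influence. We show that such eigenvalues can be removed at small cost. The use of a determinant to count removals is borrowed from work on outliers in point sets [5].

For $J\subset\{1,\dots,n\}$ put $\mu_J=n^{-1}\sum_{j\in J}\delta_{\lambda_j}$.

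**Theorem 3.2** *Consider the Gaussian case, with $1\le k<n$ and $0<\epsilon,\gamma<1$. There is a nonrandom set $J$ which omits at most*

$$\frac{C\,k^4}{\epsilon^2\gamma}\,\log\big(n(1+R/\nu)\big)$$

*indices, where $C$ is an absolute constant, such that with probability at least $1-2\gamma$,*

$$\sqrt{1-\epsilon}\;\rho_k(\mu_J,\nu)\le\|r_k\|\le\gamma^{-1/2}\rho_k(\mu,\nu).$$

**Proof.** The upper bound follows from (11) and Markov's inequality.

For the lower bound, we first note that the law of $Q_n$ does not depend on the order of the eigenvalues. Two adjacent diagonal entries can be exchanged by a $2\times2$ unitary similarity which keeps the entry between them and depends on no other random entry. It acts unitarily on the remaining entries of $A$ and on $b$, so it preserves their Gaussian law.

We may therefore place any set $J$ at the bottom of the diagonal, and then $Q_n\succeq Q_{|J|}$. The proof of Theorem 3.1 applies unchanged to this block, with $P=P_{\mu_J}$. By (15), it suffices to find $J$ for which all influences, computed for $\mu_J$, are at most

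$$\alpha=\frac{\epsilon^2\gamma}{108(k+1)^2}.$$

Start with all indices, and remove one index with $\ell_j>\alpha$ as long as there is one. If no index remains, the lower bound is trivial.

Consider one removal and let $s=\alpha/\ell_j<1$. Setting $w_j=0$ lowers $P$ at least as much as setting $w_j=1-s$. Since $\partial_j^2P$ increases with $w_j$, the new form is at most

$$P-s\,\partial_jP+\tfrac12s^2\,\partial_j^2P.$$

By (14), the trace of this form is at most $k+1-\alpha/2$. The inequality $\log x\le x-1$ shows that $\log\det P$, taken in the monomial basis, decreases by at least $\alpha/2$.

Initially $P(z^m)\le(R+\nu)^{2m}$, because the divided difference of order $i$ of $z^m$ is bounded by $\binom miR^{m-i}$. Hadamard's inequality gives $\det P\le\prod_{m=0}^k(R+\nu)^{2m}$. As long as one eigenvalue $\lambda$ remains, its contribution, written in the basis $(z-\lambda)^m$, gives

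$$\det P\ge\prod_{m=0}^k\frac{\nu^{2m}}{n^{m+1}(m+1)!}.$$

The logarithm of the ratio of these bounds is at most $(k+1)(k+2)\log(n(1+R/\nu))$. The number of removals is at most one plus $2/\alpha$ times this quantity. ■

## 4 Highly nonnormal matrices

Corollary 2.1 describes the final rate but not the time needed to reach it. For large $\nu$ the relevant number of steps is of order $\nu^2$. We now determine the curve on that scale.

### 4.1 The effective spectrum

In this section $\mu$ is a fixed probability measure with compact support $K\not\ni0$, and $S$ is the integral in (7). We assume that

$$S(z)=\infty\qquad\text{for all }z\in K. \tag{18}$$

This holds if small disks of radius $s$ centered in $K$ have measure at least a constant times $s^2$. It covers finite sets, as well as intervals, smooth arcs, and smooth regions carrying a density bounded away from zero. Put $S(\infty)=0$. By Fatou's lemma, each set $\{S\le H\}$ is then a compact subset of the Riemann sphere disjoint from $K$.

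For $t>0$, call $u$ *admissible* if it is subharmonic on $\mathbb C\setminus K$ and

$$u\le S/2,\qquad u(z)\le-t\log|z|+O(1)\quad(z\to\infty).$$

The value $-\infty$ is allowed on a whole component. Define

$$u_t=\sup\{u: u\text{ admissible}\},\qquad K_t=K\cup\{u_t\ge0\}. \tag{19}$$

Obstacle problems of this type describe Hele-Shaw flows [9, 16], here with the source at infinity. We use only elementary facts on subharmonic functions, which can be found in [15].

**Lemma 4.1** *The function $u_t$ is admissible and continuous, and*

$$u_t\ge\frac t2\log\frac{eS}{t}. \tag{20}$$

*It is concave and nonincreasing in $t$. The sets $K_t$ are compact, they decrease to the union of $K$ and the bounded components of its complement, and*

$$t\log q(K_t)=\min\{0,u_t(0)\}. \tag{21}$$

*If the origin is in the unbounded component of $\mathbb C\setminus K$, there is a unique $t_*>0$ with $u_{t_*}(0)=0$. It satisfies $t_*\ge e\int|\lambda|^{-2}d\mu$, and $u_t(0)$ has the sign of $t_*-t$.*

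**Proof.** The function $\log S=2\log\|X\|$ is subharmonic, so the right-hand side of (20) is admissible. By the maximum principle outside a large circle, the term $O(1)$ can be taken the same for all admissible functions. Hence the upper semicontinuous regularization of $u_t$ is admissible, and so equals $u_t$.

Poisson modification shows that $u_t$ is harmonic where $u_t<S/2$. It therefore equals the continuous function $S/2$ on the support of its Riesz measure. By the continuity principle [15, Theorem 3.1.3] it is continuous. Monotonicity in $t$ is clear, and concavity follows by taking convex combinations of admissible functions.

By (20), $K_t$ contains a neighborhood of $K$, and it is closed and bounded. On its complement, $-u_t/t$ is positive and harmonic, vanishes on the boundary, and equals $\log|z|+O(1)$ at infinity. The complement thus has no bounded component and $-u_t/t$ is its Green's function. This gives (21).

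On bounded components of $\mathbb C\setminus K$ we have $u_t=S/2$. For $z$ in the unbounded component, Runge's theorem gives $\delta>0$ and a polynomial $p$, of some degree $m$, with $|p(z)|>1$ and $|p|\le1$ within distance $\delta$ of $K$. The maximum principle for $u_t+(t/m)\log|p|$ yields

$$u_t(z)\le\frac1{2\delta^2}-\frac tm\log|p(z)|,$$

which tends to $-\infty$ as $t\to\infty$. The claims on $t_*$ follow from this, concavity, and (20). ■

### 4.2 An extension lemma

By Lemma 2.2, a lower bound for $\rho_k$ requires a short vector $y$ satisfying (9). The function $(V(z),y)$ is the restriction of a power series on $L^2(\mu)$ to the curve $z\mapsto X(z)$. We will construct this function on the curve and then extend it. The following results are used.

**(a)** (Ohsawa and Takegoshi [13].) Let $u$ be subharmonic on a bounded plane domain, with $u(w_0)>-\infty$. There is a holomorphic $h$ with $h(w_0)=1$ and $\int|h|^2e^{-u}\le Ce^{-u(w_0)}$. The constant depends only on the domain.

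**(b)** (Hörmander [11, Theorem 4.4.2].) Let $\psi$ be plurisubharmonic on a ball in $\mathbb C^N$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\psi}<\infty$. Then $\bar\partial v=\omega$ has a solution with $\int|v|^2e^{-\psi}\le C\int|\omega|^2e^{-\psi}$. The constant depends only on the ball.

**(c)** (See [8, Chapter VIII].) A closed complex submanifold of a ball is a holomorphic retract of one of its neighborhoods. On any compact part of the ball, it is the common zero set of finitely many functions holomorphic in the ball.

The next lemma is a standard consequence, included for completeness.

**Lemma 4.2** *Let $Y$ be a closed complex submanifold of a ball $B'\subset\mathbb C^N$, let $B$ be a smaller concentric ball, and let $\eta>0$. There is a constant $C$ with the following property. For every $\nu\ge0$ and every holomorphic $f$ on $Y$ with $|f(x)|\le e^{\nu^2|x|^2/2}$, there is a holomorphic $F$ on $B$ with $F=f$ on $Y\cap B$ and*

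$$|F(x)|\le C\,e^{\nu^2(|x|^2/2+\eta)}.$$

**Proof.** We may assume $Y\ne B'$. Take a ball $B''$ strictly between $B$ and $B'$. Let $\pi$ be a retraction onto $Y$, and let $h_1,\dots,h_l$ define $Y$ on the closure of $B''$. Choose a smooth compactly supported $\chi$ which equals one near $Y\cap\overline{B''}$ and is supported where $\pi$ is defined and $|\pi(x)|^2\le|x|^2+\eta$.

Apply (b) on $B''$ with

$$\omega=(f\circ\pi)\,\bar\partial\chi,\qquad\psi=\nu^2|x|^2+N\log\sum_i|h_i|^2.$$

The sum is bounded below on the support of $\omega$, so $\int|v|^2e^{-\psi}\le Ce^{\eta\nu^2}$. The function $F=\chi\,(f\circ\pi)-v$ is holomorphic, so $v$ is continuous. Since $e^{-\psi}$ is not integrable near any point of $Y$, $v$ vanishes on $Y$.

Finally, $\int_{B''}|F|^2e^{-\nu^2|x|^2}\le Ce^{\eta\nu^2}$. The mean value inequality, on balls of a fixed radius on which $|x|^2$ varies by at most $\eta$, gives the pointwise bound. ■

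### 4.3 The limiting curve

We write $\mu_n\Rightarrow\mu$ if the $\mu_n$ are positive measures of mass at most one which converge weakly to $\mu$, and whose supports eventually lie in every neighborhood of $K$.

**Proposition 4.1** *Assume (18). Let $\mu_n\Rightarrow\mu$, $\nu=\nu_n\to\infty$, and $k/\nu^2\to t>0$. Then*

$$\nu^{-2}\log\rho_k(\mu_n,\nu)\to\min\{0,u_t(0)\}.$$

*If $u_t(0)>0$, then $\rho_k(\mu_n,\nu)\to1$.*

**Proof.** A subscript $n$ marks objects built from $\mu_n$, and $\rho_k=\rho_k(\mu_n,\nu)$. Constants do not depend on $n$. Note that $S_n\to S$ uniformly on compact subsets of the sphere disjoint from $K$.

*Upper bound.* With $h_n$ from Lemma 2.2, let $\varphi_n=\nu^{-2}\log(\rho_k|h_n|)$. These functions are subharmonic, and (10) gives $\varphi_n\le S/2+o(1)$ locally uniformly off $K$. Outside a fixed large circle, the maximum principle gives $\varphi_n\le C-(k+1)\nu^{-2}\log|z|$. The upper semicontinuous regularization of $\limsup\varphi_n$ is therefore admissible. Since $h_n(0)=1$ and $\rho_k\le1$,

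$$\limsup\,\nu^{-2}\log\rho_k\le\min\{0,u_t(0)\}.$$

The lower bound takes four steps. Fix $t'>t$, and put $u=u_{t'}$ and $H=1+\max\{t,S(0)\}$.

*Step 1: a function with the expansion (9).* We use (a) as in Demailly's approximation method [3]. Let $\Omega=\{S<H+5\}$, an open subset of the sphere containing $0$ and $\infty$. For a fixed $\lambda_*\in K$, the coordinate $w=1/(z-\lambda_*)$ makes $\Omega$ bounded. The function $u$ is subharmonic on $\Omega$, with value $-\infty$ at $w=0$.

Apply (a) on the component containing $z=0$, and set $h=0$ on the other components. This gives a holomorphic $h$ on $\Omega$, equal to one at $z=0$, with

$$\int_\Omega|h|^2e^{-2\nu^2u}\le C\,e^{-2\nu^2u(0)},$$

where area is measured in $w$. Since $u\le t'\log|w|+O(1)$, the order of the zero of $h$ at $z=\infty$ exceeds $t'\nu^2-1$. For large $n$ it is at least $k+1$. Hence

$$f(z)=\frac{1-h(z)}{z}$$

is holomorphic on $\Omega$ and equals $z^{-1}+O(z^{-k-2})$ at infinity.

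Use $u\le S/2$ and the mean value inequality on disks of radius $\nu^{-2}$. On $\{S\le H+4\}$, where $S$ is Lipschitz in $w$, this gives

$$|h|\le C\nu^2e^{\nu^2(S/2-u(0))},\qquad |f|\le C\nu^4\big(1+e^{\nu^2(S/2-u(0))}\big). \tag{22}$$

For $|z|<\nu^{-2}$ the second bound comes from the maximum principle.

*Step 2: the main part of $f$.* Let $\zeta_n(z)=(X_n(z),1)$ be the Cauchy transform of $\mu_n$. Inverting it in a fixed neighborhood of infinity gives

$$\frac1z=\sum_{m\ge1}c_m\,\zeta_n(z)^m,\qquad |c_m|\le C_0^m,\qquad c_1=\frac1{\mu_n(\mathbb C)}\to1.$$

Let $f_0$ be the sum of the terms with $m\le m_0=\lfloor s\nu^2\rfloor$, where $0<s\le1/(2C_0^2)$. Then $f_0=(V_n,y_0)$ for a vector $y_0$ whose components are constant functions, and

$$\|y_0\|^2\le\sum_{m\le m_0}|c_m|^2\,m!\,\nu^{2-2m}=|c_1|^2+O(\nu^{-2})=1+o(1).$$

Choose $\sigma>0$ so small that on $\{S\le\sigma\}$ the expansion is valid, $|z|\ge1$, and $C_0|\zeta_n|\le1/2$. There $|z^{-1}-f_0|\le2^{-m_0}$. On $\{\sigma\le S\le H+4\}$ the functions $\zeta_n$ are uniformly bounded, so $|f_0|\le Ce^{\sigma\nu^2/4}$ if $s$ is small enough. Combining these facts with (22), we find that $f_1=f-f_0$ satisfies

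$$|f_1|\le M\,e^{\nu^2S/2}\ \text{ on }\{S\le H+4\},\qquad M=C\nu^4\big(e^{-c\nu^2}+e^{-\nu^2u(0)}\big), \tag{23}$$

with some $c>0$.

*Step 3: extension of $f_1$.* Fix $0<\eta<1$. The map $X$, with $X(\infty)=0$, is an injective holomorphic immersion of the sphere minus $K$ into $L^2(\mu)$. Take an orthonormal basis of $L^2(\mu)$ consisting of polynomials in $\lambda$ and $\bar\lambda$, and let $x(z)\in\mathbb C^N$ collect the first $N$ coordinates of $X(z)$. As $N$ grows, these projections and their derivatives converge uniformly on compact sets. We may thus fix $N$ so that $x$ is an injective immersion on $\{S\le H+5\}$ and $|x|^2\ge S-\eta$ there.

Let $B'=\{|x|^2<H+3\}$. The points of $\{S\le H+5\}$ mapped into $B'$ have $S<H+4$. So $Y=x(\Omega)\cap B'$ is a closed submanifold of $B'$. By (23) and Lemma 4.2, $f_1\circ x^{-1}$ extends to a function $\tilde F$ on $B=\{|x|^2<H+2\}$ with

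$$|\tilde F(x)|\le CM\,e^{\nu^2(|x|^2+3\eta)/2}.$$

Now orthonormalize the same $N$ polynomials in $L^2(\mu_n)$, and let $x_n(z)$ be the corresponding coordinates of $X_n(z)$. Then $x_n\to x$ uniformly on $\Omega$. Apply Lemma 4.2, with $\nu=0$, to the components of $(x_n-x)\circ x^{-1}$. This gives holomorphic maps $\Phi_n:B\to\mathbb C^N$ which tend uniformly to the identity and satisfy $\Phi_n(x(z))=x_n(z)$ near $z=\infty$. For large $n$ they have inverses on $\{|x|^2<H+1\}$, which also tend uniformly to the identity. On that ball, $F=\tilde F\circ\Phi_n^{-1}$ satisfies

$$|F(x)|\le CM\,e^{2\eta\nu^2}e^{\nu^2|x|^2/2},\qquad F(x_n(z))=f_1(z)\ \text{ near }z=\infty. \tag{24}$$

*Step 4: the dual vector.* Since $F(0)=f_1(\infty)=0$, we can write $F=\sum_{m\ge1}F_m$, where $F_m(x)=(x^{\otimes m},d_m)$ and $d_m$ is a symmetric tensor. The number $\|d_m\|^2$ equals $\binom{m+N-1}{m}$ times the mean of $|F_m|^2$ on the unit sphere. For $m\le k+1$ and large $n$, the sphere $|x|^2=m/\nu^2$ lies in the domain of (24). Cauchy's estimate on this sphere gives

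$$\|d_m\|^2\le CM^2e^{4\eta\nu^2}\binom{m+N-1}{m}\Big(\frac{e\nu^2}{m}\Big)^m.$$

Regard $d_m$ as an element of $L^2(\mu_n)^{\otimes m}$, and put

$$y_1=\bigoplus_{m=1}^{k+1}\sqrt{m!}\;\nu^{1-m}d_m.$$

Since $m!\,(e/m)^m\le e\sqrt m$ and $N$ is fixed, $\|y_1\|$ is at most $Me^{2\eta\nu^2}$ times a fixed power of $\nu$.

Because $x_n(z)=O(1/z)$, we have $(V_n,y_1)=f_1+O(z^{-k-2})$. Hence $y_0+y_1$ satisfies (9). By Lemma 2.2, for large $n$,

$$\frac1{\rho_k}\le1+o(1)+e^{3\eta\nu^2}\big(e^{-c\nu^2}+e^{-\nu^2u_{t'}(0)}\big).$$

The constant $c$ was fixed before $\eta$, and $u_t(0)$ is continuous in $t$ by concavity. Taking $t'$ close to $t$ and then $\eta$ small proves both claims. ■

We can now state the result for GMRES itself.

**Theorem 4.1** *Consider the Gaussian case. Assume that $n^{-1}\sum_j\delta_{\lambda_j}\Rightarrow\mu$, where $\mu$ has compact support $K\not\ni0$ and satisfies (18). Let $\nu=\nu_n\to\infty$ with $\nu^8\log n=o(n)$. The following limits hold in probability.*

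*(i) If $k/\nu^2\to t>0$, then*

$$\big(\|r_k\|/\|r_0\|\big)^{1/k}\to q(K_t).$$

*(ii) Let the origin be in the unbounded component of $\mathbb C\setminus K$, and fix $0<\epsilon<1$. The first step $k_\epsilon$ at which $\|r_k\|\le\epsilon\|r_0\|$ satisfies*

$$k_\epsilon/\nu^2\to t_*.$$

*(iii) If also $\log n=o(\nu^2)$, both statements remain true when $\|r_k\|/\|r_0\|$ is replaced by its maximum over all right-hand sides, or by $\min_{p\in\Pi_k,\,p(0)=1}\|p(A)\|$.*

**Proof.** Apply Theorem 3.2 with its two parameters fixed and arbitrarily small. It omits $O(\nu^8\log n)=o(n)$ eigenvalues, so $\mu_J\Rightarrow\mu$ as well. Proposition 4.1 then applies to both of its bounds, and (21) gives (i).

For $t<t_*$, the last claim of Proposition 4.1 shows in the same way that $\|r_k\|/\|r_0\|\to1$. For $t>t_*$ this ratio tends to zero by (i). Since residual norms are nonincreasing, (ii) follows.

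Both quantities in (iii) are at least $\|r_k\|/\|r_0\|$ and are bounded by (12), where now $\sqrt n=e^{o(\nu^2)}$. ■

If $K$ is finite and contains all the eigenvalues, Corollary 3.1 can replace Theorem 3.2 in this proof. Theorem 4.1 then holds for all entry distributions allowed in (2).

## 5 Examples

If the polynomials $p_j$ of degree $j$ are orthogonal for $P_\mu$, then

$$\rho_k^{-2}=\sum_{j=0}^k\frac{|p_j(0)|^2}{P_\mu(p_j)}.$$

In the following cases they can be read off from (8) and the identity

$$(V(z),V(z'))=\frac{e^{\nu^2S(z,z')}-1}{\nu^2},\qquad S(z,z')=(X(z),X(z')).$$

By Corollary 3.1, each formula for $\rho_k$ gives the limit of $\|r_k\|$, for fixed $k$ and $\nu$, when the eigenvalues are bounded and their distribution tends to $\mu$.

**Example 1.** For unit upper triangular matrices, $\mu=\delta_1$ and $p_j=(z-1)^j$. Hence

$$\rho_k^{-2}=\sum_{j=0}^k\frac{(j+1)!}{\nu^{2j}}.$$

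Equality holds in (20) for $|z-1|^2\ge1/t$. So $K_t$ is the disk with center $1$ and radius $\sqrt{e/t}$, and $t_*=e$. In the range of Theorem 4.1, a unit triangular matrix with independent random entries $\pm x$ above the diagonal needs $(e+o(1))\,nx^2$ steps.

For $\nu=2$ the formula gives these values.

| $k$ | 5 | 10 | 15 | 20 |
|---|---|---|---|---|
| $\rho_k$ | $0.54$ | $0.12$ | $6.2\times10^{-3}$ | $1.3\times10^{-4}$ |

The bidiagonal matrix with diagonal $1$ and superdiagonal $\sqrt2$ has the same eigenvalues and the corresponding departure from normality. For it, $\|r_k\|^{-2}\to\sum_{j\le k}2^{-j}$ as $n\to\infty$, so the limiting residual stays above $0.7$ at every step. This familiar test matrix is therefore far from typical.

**Example 2.** Let $\mu$ be uniform on the disk with center $1$ and radius $a<1$, and put $\beta=\nu^2/a^2$. Then

$$S(z,z')=-a^{-2}\log\Big(1-\frac{a^2}{(z-1)\overline{(z'-1)}}\Big).$$

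Again $p_j=(z-1)^j$, and

$$\rho_k^{-2}=\sum_{j=0}^k\frac{(j+1)!}{(\beta+1)(\beta+2)\cdots(\beta+j)}\;a^{-2j}.$$

For fixed $\nu$, $\rho_k$ is of order $k^{(\beta-1)/2}a^k$, so nonnormality costs only a power of $k$. The case $\beta=1$ is the formula of [2].

**Example 3.** Let $\mu$ be the semicircle distribution on $[c-d,c+d]$, with $0<d<c$, and put $\beta=4\nu^2/d^2$. Under the Joukowsky map $z=c+\frac d2(w+w^{-1})$,

$$\nu^2S(z,z')=\frac{\beta}{w\overline{w'}-1}.$$

For every $\nu$, the orthogonal polynomials are the Chebyshev polynomials of the second kind $U_j((z-c)/d)$. We obtain

$$\rho_k^{-2}=\sum_{j=0}^k\frac{U_j(c/d)^2}{\alpha_j},\qquad \alpha_j=\sum_{i=0}^j\binom ji\frac{\beta^i}{(i+1)!}.$$

For fixed $\nu$ we have $\log\alpha_j\sim2\sqrt{\beta j}$. Hence

$$\rho_k=q(K)^k\exp\big((2\nu/d+o(1))\sqrt k\,\big).$$

On average, the factor $\kappa_2(X)$ in the Chebyshev estimate is thus replaced by one that is subexponential in $k$ and independent of $n$.

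## 6 Conclusion

In the random model studied here, the eigenvalues and one measure of nonnormality determine the behavior of GMRES for large $n$. For a regular eigenvalue distribution and fixed $\nu$, the limiting curve has the asymptotic rate of the normal case. For large $\nu$, and under the assumptions of Theorem 4.1, the spectrum is replaced by the shrinking sets $K_t$, which give both the length of the initial stagnation and the rate after it.

The upper bounds of Section 2 hold at every step, but the lower bounds are informative only when $k$ is small compared with roughly $n^{1/4}$. Some restriction is necessary, since $r_n=0$ while $\rho_n>0$. We do not know the optimal range. The results also make no claim about an individual structured matrix, which may be atypical, as Example 1 shows.
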